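# A short proof of global convergence for eigenvector smoothing in dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvector smoothing estimates the communities of a dynamic network by solving a nonconvex problem over sequences of projection matrices of a fixed rank $K$. Liu, Choi, Xie, and Roeder proved that their iteration for this problem reaches the global minimizer from any feasible start when the smoothing weight $\alpha\ge0$ is below $1/(4\sqrt2+2)\approx0.13$. This note gives a short, self-contained proof that covers $\alpha<1/6$. Each iterate is compared directly with a minimizer by means of one elementary inequality, and no fixed-point theorem or external eigenvector perturbation bound is invoked. Reusing the inequality extends the range to $\alpha<1/4$. An example shows that no larger constant works for all time horizons.

community detection | dynamic networks | spectral clustering | nonconvex optimization

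---

When a network is observed repeatedly, the communities at one time carry information about those at neighboring times. The PisCES method of Liu et al. (1) exploits this by smoothing the projections onto the leading eigenvectors of successive networks. The idea has since been carried over to multisubject gene networks (2), vector autoregressions (3), and multilayer networks (4). Its main guarantee, theorem 1 of ref. 1, is that for fixed $K$ and $0\le\alpha<1/(4\sqrt2+2)$ the smoothing iteration finds the global optimum.

The established proof has three stages. A global minimizer is shown to be a fixed point of the update map. The map is shown to be a contraction, using eigenvalue perturbation bounds and a form of the Davis–Kahan theorem (5, 6). The contraction mapping theorem then identifies the limit. The recent multilayer theorem of Huang et al. (4) follows these stages and gives the same constant for one layer, and Kim and Baek (3) restrict their tuning grid by this constant. (The supplement to ref. 1 was not at hand. This account rests on my recollection of it and on refs. 3 and 4.)

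The proof given here has a single stage. The new iterate and the minimizer each maximize a linear function over the same set, and subtracting the two resulting inequalities shows that the error shrinks. This device is due to Vu and Lei (7, lemma 4.2 and corollary 4.1), who used it for sparse principal subspace estimation. Their curvature lemma is a quantitative form of Fan's maximum principle (8), and the case needed here is proved in full below. The contribution of this note is the application of the device to the smoothing iteration, together with the sharp constant $1/4$.

> **Significance.** For a fixed number of communities and moderate smoothing, the convergence of eigenvector smoothing follows in a few lines from the spectral theorem and the Cauchy–Schwarz inequality. The same inequality nearly doubles the range of smoothing weights for which convergence is guaranteed.

## Methods

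**Smoothing at a Fixed Rank.** Fix $T\ge2$, $1\le K<n$, and $\alpha\ge0$. (For $K=n$ there is only one feasible point and nothing to prove.) Write $\|\cdot\|$ for the Frobenius norm and

$$\mathcal P=\{VV^\top: V\in\mathbb R^{n\times K},\ V^\top V=I\}$$

for the set of rank-$K$ orthogonal projections. The data are arbitrary matrices $U_1,\dots,U_T\in\mathcal P$. The smoothed matrices, called $\bar U_t$ in ref. 1, solve

$$\min_{X\in\mathcal P^T}\ F(X)=\sum_{t=1}^T\|U_t-X_t\|^2+\alpha\sum_{t=1}^{T-1}\|X_t-X_{t+1}\|^2. \tag{1}$$

For $X\in\mathcal P^T$, set $X_0=X_{T+1}=0$ and

$$M_t(X)=U_t+\alpha(X_{t-1}+X_{t+1}).$$

Let $\Pi_K(M)$ be the projection onto the span of the $K$ leading eigenvectors of $M$. Equations 3–5 of ref. 1 then read

$$X_t^{\ell+1}=\Pi_K\big(M_t(X^\ell)\big),\qquad t=1,\dots,T. \tag{2}$$

Each $M_t(X)$ is positive semidefinite, so ordering its eigenvalues by value or by absolute value gives the same result.

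***Convergence result.*** Since $4\sqrt2+2>6$, the following statement contains theorem 1 of ref. 1. Its proof is in *Appendix*, section S1.

**Theorem 1.** *Let $0\le\alpha<1/6$. Then Eq.* **1** *has a unique global minimizer $Z$, and the iterates of Eq.* **2** *converge to $Z$ from every $X^0\in\mathcal P^T$. At each step, the error $e_\ell=\max_t\|X_t^\ell-Z_t\|$ satisfies*

$$e_{\ell+1}\le\frac{4\alpha}{1-2\alpha}\,e_\ell .$$

***Intuition.*** The eigenvalues of $U_t$ are 0 and 1, and its two neighbors can raise each of them by at most $2\alpha$. A gap of at least $1-2\alpha$ therefore survives, however poor the current iterate is. The gap makes $X_t^{\ell+1}$ beat every competitor for the linear objective $M_t(X^\ell)$ by a margin quadratic in their distance. Yet $Z_t$ is the best choice for the objective $M_t(Z)$, which differs from $M_t(X^\ell)$ by at most $2\alpha e_\ell$. The two winners must therefore be close.

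***Range of the smoothing weight.*** The next result, proved in *Appendix*, section S2, is not needed for Theorem 1.

**Theorem 2.** *(i) The conclusions of Theorem 1 hold for $0\le\alpha<1/4$, with the factor $2\alpha/(1-2\alpha)$ in place of $4\alpha/(1-2\alpha)$.*

*(ii) Let $1/4<\alpha<1/2$ and $4\alpha(T-1)>T$. There are data with $n=2$ and $K=1$ for which Eq.* **2***, started at the default value $X^0=(U_1,\dots,U_T)$, stays forever at a point that is not a global minimizer.*

The condition on $T$ in (ii) holds for all large $T$. Thus $1/4$ is the largest threshold that is valid for every time horizon.

## Discussion

The proof of Theorem 1 never shows that the minimizer is a fixed point, and it never compares the images of two arbitrary points under the update map. It uses only that a minimizer cannot be improved at any single time. The role of eigenvector perturbation theory is played by one weighted sum of the diagonal entries of a projection. Uniqueness of the minimizer comes with the convergence.

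As in theorem 1 of ref. 1, the rank $K$ is fixed. Nothing is claimed for the version of PisCES that reselects $K$ at each step. The endpoint $\alpha=1/4$ and the best threshold for a given $T$ are also not treated.

## Appendix

### S1. Proof of Theorem 1

For symmetric matrices write $\langle A,B\rangle=\operatorname{tr}(AB)$, so that

$$\|P-Q\|^2=2K-2\langle P,Q\rangle\qquad\text{for }P,Q\in\mathcal P. \tag{S1}$$

**Lemma S1.** *Let $0\le\alpha<1/2$ and $X\in\mathcal P^T$. Put $M=M_t(X)$ and $P=\Pi_K(M)$. Then*

$$\langle M,P-Q\rangle\ge\left(\tfrac12-\alpha\right)\|P-Q\|^2\qquad\text{for all }Q\in\mathcal P.$$

*Proof.* Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $M$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. By counting dimensions, $\operatorname{span}(v_K,\dots,v_n)$ contains a unit vector $x$ in the range of $U_t$, and $\operatorname{span}(v_1,\dots,v_{K+1})$ contains a unit vector $y$ in its kernel. Since $0\preceq M-U_t\preceq2\alpha I$,

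$$\lambda_K\ge x^\top Mx\ge1,\qquad \lambda_{K+1}\le y^\top My\le2\alpha .$$

In particular, $P$ is well defined. The numbers $q_i=v_i^\top Qv_i$ lie in $[0,1]$ and sum to $K$, so by Eq. **S1**

$$\sum_{i>K}q_i=\sum_{i\le K}(1-q_i)=K-\langle P,Q\rangle=\tfrac12\|P-Q\|^2 .$$

Therefore

$$\langle M,P-Q\rangle=\sum_{i\le K}\lambda_i(1-q_i)-\sum_{i>K}\lambda_iq_i\ \ge\ (1-2\alpha)\cdot\tfrac12\|P-Q\|^2. \qquad\blacksquare$$

*Proof of Theorem 1.* Let $Z$ be any global minimizer. One exists because $\mathcal P^T$ is compact. Fix $t$ and $\ell$, and put $P=X_t^{\ell+1}$. By Eq. **S1**, replacing $Z_t$ with $P$ changes $F$ by $-2\langle M_t(Z),P-Z_t\rangle$. This change cannot be negative, so

$$\langle M_t(Z),P-Z_t\rangle\le0. \tag{S2}$$

Apply Lemma S1 with $X=X^\ell$ and $Q=Z_t$, subtract Eq. **S2**, and use the Cauchy–Schwarz inequality:

$$\left(\tfrac12-\alpha\right)\|P-Z_t\|^2\le\langle M_t(X^\ell)-M_t(Z),\,P-Z_t\rangle\le2\alpha\,e_\ell\,\|P-Z_t\|. \tag{S3}$$

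Hence $e_{\ell+1}\le\frac{4\alpha}{1-2\alpha}e_\ell$. The factor is less than 1 for $\alpha<1/6$, so $X^\ell\to Z$. Since $Z$ was an arbitrary minimizer and a sequence has only one limit, the minimizer is unique. $\blacksquare$

### S2. Proof of Theorem 2

*(i)* Keep the notation above. Eq. **S2** holds with any element of $\mathcal P$ in place of $P$, in particular with $P'=\Pi_K(M_t(Z))$. Lemma S1 with $X=Z$ and $Q=Z_t$ then forces $P'=Z_t$. Lemma S1 with $X=Z$ and $Q=P$ now improves Eq. **S2** to

$$\langle M_t(Z),P-Z_t\rangle\le-\left(\tfrac12-\alpha\right)\|P-Z_t\|^2 .$$

Subtracting this inequality instead of Eq. **S2** doubles the left side of Eq. **S3**. Thus $e_{\ell+1}\le\frac{2\alpha}{1-2\alpha}e_\ell$, and this factor is less than 1 for $\alpha<1/4$. Convergence and uniqueness follow as before.

*(ii)* Let $X_t(\theta)$ be the projection onto the line through $(\cos\theta,\sin\theta)$ for odd $t$, and through $(\sin\theta,\cos\theta)$ for even $t$. Take the data to be $U=X(0)$. Then

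$$M_t(U)=U_t+\alpha d_t(I-U_t),$$

where $d_t\in\{1,2\}$ is the number of neighbors of $t$. Since $\alpha d_t<1$, we have $\Pi_1(M_t(U))=U_t$, and the iteration started at $U$ never moves.

On the other hand, $\langle U_t,X_t(\theta)\rangle=\cos^2\theta$ and $\langle X_t(\theta),X_{t+1}(\theta)\rangle=4\sin^2\theta\cos^2\theta$. Eq. **S1** gives

$$F(X(\theta))-F(U)=2\sin^2\theta\,\big[\,T-4\alpha(T-1)\cos^2\theta\,\big].$$

Because $4\alpha(T-1)>T$, this is negative for small $\theta\ne0$. Hence $U$ is not a global minimizer. $\blacksquare$
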